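\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}

\begin{document}
\begin{frontmatter}

\title{The zero-order limit of optimal control for fractional and Volterra delay equations: martingales, a Hamilton--Jacobi equation and the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limit, as the order $\alpha$ tends to zero, of nonconvex optimal control problems for Caputo delay equations and for weakly singular Volterra delay equations with normalized kernels. We assume that the control set is compact, that the data are bounded and Lipschitz, and that the generator has one-sided Lipschitz constant less than $1$ in the undelayed state. Formally, the limit is a discrete-time problem. We prove that the true limit is a control problem for martingales, and that the optimal costs converge to it at the rate $O(\alpha\log(1/\alpha))$. The limit cost is given by the viscosity solution of $\Phi_s=\Phi_x\cdot\Phi_\psi$ whose initial value is Pontryagin's maximized Hamiltonian. For differentiable data the limit problem obeys a maximum principle without any convexity assumption. Examples show that the optimal cost can jump at order zero, and that the optimum can require infinitely many time scales.
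\end{abstract}

\begin{keyword}
Pontryagin maximum principle \sep fractional delay equation \sep weakly singular Volterra equation \sep small-order limit \sep martingale \sep viscosity solution
\end{keyword}

\end{frontmatter}

\section{INTRODUCTION}

The Pontryagin maximum principle needs no convexity in continuous time. In discrete time it is false in general, and holds under convexity assumptions on the admissible velocities \cite{Hal,MS}. Fractional delay equations connect these two settings. At order one they are differential equations, and at order zero they are difference equations. The maximum principle holds at every order in between \cite{GAM}. It is therefore natural to ask what becomes of the principle, and of the optimal cost, when the order tends to zero.

We study this question for two state equations. The first is the Caputo delay equation
\begin{equation}\label{state}
\begin{cases}
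{}^{C}D^{\alpha}_{t}y(t)=f(t,y(t),y(t-h),u(t)),& \text{a.e. } t\in[0,T],\\
y(t)=0,& -h\le t\le 0,
\end{cases}
\end{equation}
with the cost
\begin{equation}\label{cost}
J(u)=\int_0^T g(t,y(t),y(t-h),u(t))\,dt .
\end{equation}
The second is the Volterra delay equation
\begin{equation}\label{volt}
\begin{cases}
y(t)=\eta(t)+\int_0^t k(t-\sigma)f(t,\sigma,y(\sigma),y(\sigma-h),u(\sigma))\,d\sigma,& 0<t\le T,\\
y(t)=0,& -h\le t\le 0,
\end{cases}
\end{equation}
with the same cost and with a kernel such as $k(t)=\alpha t^{\alpha-1}$. Throughout, the control set $U$ is compact, the data are bounded and Lipschitz in time and state, and the one-sided Lipschitz constant of $f$ with respect to $y(t)$ is less than $1$. The dependence on $y(t-h)$ need not be small, and nothing is assumed to be convex.

Setting $\alpha=0$ in \eqref{state} gives
\begin{equation}\label{disc}
y(t)=f(t,y(t),y(t-h),u(t)).
\end{equation}
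For each $t\in(0,h)$ this is a discrete-time system on the points $t_i=t+(i-1)h$. Its optimal cost is in general \emph{not} the limit of the optimal costs $V_\alpha$ of \eqref{state}--\eqref{cost}, even after convexification. Our main result, Theorem \ref{main}, gives the correct limit:
\begin{equation}\label{formula}
V_\alpha=-\int_0^h\Phi^{t}(1,0,0)\,dt+O\Big(\alpha\log\frac1\alpha\Big).
\end{equation}
Here $\Phi^t(s,x,\psi)$ is the viscosity solution of
\[
\Phi_s=\Phi_x\cdot\Phi_\psi,\qquad
\Phi(0,x,\psi)=\sum_i\max_{u\in U}\big[\psi_i\cdot f(t_i,x_i,x_{i-1},u)-g(t_i,x_i,x_{i-1},u)\big].
\]
This equation is finite-dimensional and has the same form for all problems. The data enter only through Pontryagin's Hamiltonian.

The mechanism is the following. For small $\alpha$ the fractional integral averages over about $1/\alpha$ dyadic time scales, and a control can oscillate on all of them. Averages over successive scales form a martingale. In the limit the fractional integral becomes the operator $X\mapsto\int_0^1\E[X|\cF_r]\,dr$, and \emph{the filtration $(\cF_r)$ becomes part of the control}. Theorem \ref{main} also gives the optimal cost among controls with at most $m$ steps. To leading order it depends only on $m^{-\alpha}$. Theorem \ref{pmp} describes the limits of nearly optimal pairs and, for differentiable data, proves a maximum principle for the limit problem. Theorem \ref{vthm} shows that the limit is the same for a whole class of kernels.

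In \cite{LY}, Lin and Yong proved the maximum principle for weakly singular Volterra equations. Gasimov, Asadzade and Mahmudov \cite{GAM}, whose paper is our starting point, added a state delay and treated both the Caputo and the Volterra equation. These papers allow unbounded data, but the order is fixed. It is also fixed in the work on terminal constraints \cite{BB}, second-order conditions \cite{GM} and the path-dependent Bellman equation \cite{Gom}. Small-order limits have been studied for uncontrolled linear Caputo equations, where the formal limit is correct \cite{Li}, and for elliptic problems, where the logarithmic Laplacian appears \cite{FJW,HS}. We know of no earlier determination of this limit for nonconvex control problems.

Several ideas come from other subjects. Stacking the intervals of length $h$ is Guinn's reduction \cite{Gui}. Moving averages are compared with dyadic martingales by almost orthogonality in \cite{JKRW}. Martingales are realized by oscillations on separated scales in \cite{Bou} and in the theory of laminates \cite{Mul}. Optimization over time averages of martingales occurs in the pricing of Asian options \cite{CK}. Links between martingale control and Hamilton--Jacobi equations are known from games with incomplete information \cite{CR,Lar}. An equation with the same bilinear nonlinearity appears for bipartite spin glasses \cite{Mou}.

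\section{Preliminaries}

Fix $T,h>0$ and the dimension $n$ of the state. Put $N=\lceil T/h\rceil$ and $d=nN$. The symbol $\|\cdot\|$ denotes the $L^2$ norm on a probability space, and also the operator norm. Operators act on vector functions componentwise. We write $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$.

The interval $[0,h)$ carries normalized Lebesgue measure. Let $\cD_j$ be the $\sigma$-field generated by its dyadic subintervals of length $h2^{-j}$, let $\cD_\infty$ be the Borel $\sigma$-field, and put $E_j=\E[\,\cdot\,|\cD_j]$. The projections $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$ are mutually orthogonal, and their sum is the identity.

\begin{definition}(\cite{KST})
The fractional integral of order $\alpha\in(0,1)$ is
\[
(I^\alpha\phi)(t)=(k*\phi)(t)=\int_0^tk(t-\sigma)\phi(\sigma)\,d\sigma,\qquad k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)} .
\]
The Caputo equation ${}^CD_t^\alpha y=\phi$, $y(0)=0$, is understood as $y=I^\alpha\phi$.
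\end{definition}

We shall use only the following properties of this kernel, with $C_0$ independent of $\alpha$:
\begin{equation}\label{K}
k\ge0\text{ is nonincreasing and } tk(t)\le C_0\alpha\ \text{ on }(0,Nh],\qquad \Big|\int_0^hk-1\Big|\le C_0\alpha .
\end{equation}

\begin{definition}
Let $0\le s\le1$ and let $(\cF_r)_{0\le r<s}$ be a filtration on a probability space $(\Omega,\cF,\mathbb P)$. The $\sigma$-field $\cF_0$ need not be trivial, and we set $\cF_s=\cF$. The \emph{averaging operator} of the filtration is
\[
\cA X=\int_0^s\E[X|\cF_r]\,dr,\qquad X\in L^2(\Omega).
\]
\end{definition}

The integrand has at most countably many discontinuities as an $L^2$-valued function. The operator $\cA$ is self-adjoint, and $0\le\cA\le1$.

\begin{definition}(\cite{BCD})
A continuous function $\Phi$ on $[\lambda,1]\times\R^d\times\R^d$ is a \emph{viscosity solution} of
\begin{equation}\label{HJ}
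\Phi_s=\Phi_x\cdot\Phi_\psi
\end{equation}
if the following holds for every $\varphi\in C^1$ at points with $\lambda<s<1$: at each local maximum of $\Phi-\varphi$ we have $\varphi_s\le\varphi_x\cdot\varphi_\psi$, and at each local minimum the reverse inequality holds. We call $\Phi$ \emph{moderate} if its Lipschitz constant in $(x,\psi)$ on the ball of radius $R\ge1$ about the origin is $O(R)$, uniformly in $s$.
\end{definition}

\begin{lemma}\label{uniq}
Two moderate viscosity solutions of \eqref{HJ} that agree at $s=\lambda$ are equal.
\end{lemma}
\begin{proof}
We use the cone of dependence \cite[Section III.3]{BCD}. If $\mathcal H$ has Lipschitz constant $c$, then two continuous viscosity solutions of $\Phi_s+\mathcal H(\nabla\Phi)=0$ in the cone $|z|\le R-c(s-s_0)$, $s\ge s_0$, that agree on its base agree throughout the cone.

On the ball of radius $R$, test functions for our solutions have spatial gradients $O(R)$. So the nonlinearity in \eqref{HJ} may be replaced there by one with global Lipschitz constant $CR$, where $C$ is independent of $R$. Letting $R\to\infty$, we see that equality at $s_0$ implies equality for $s_0\le s\le s_0+1/(2C)$. Finitely many repetitions finish the proof.
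\end{proof}

The next lemma replaces the singular Gronwall inequality. Its constant does not depend on the operator.

\begin{lemma}\label{stab}
Let $\cA$ be self-adjoint on $L^2(\Omega)$, with $0\le\cA\le1$. Let $\Theta:\Omega\times\R^d\to\R^d$ be measurable, with $\Theta(\cdot,0)\in L^2$. Suppose that, for some inner product on $\R^d$ and some $0\le\ell<1$,
\[
|\Theta(x)-\Theta(x')|\le L|x-x'|,\qquad \langle\Theta(x)-\Theta(x'),x-x'\rangle\le\ell|x-x'|^2 .
\]
Then $Y=w+\cA\Theta(Y)$ has a unique solution in $L^2$ for every $w\in L^2$. The solutions for $w$ and $w'$ satisfy $\|Y-Y'\|\le\frac{2+L}{1-\ell}\|w-w'\|$.
\end{lemma}
\begin{proof}
Put $Z=Y-Y'$, $e=w-w'$ and $D=\Theta(Y)-\Theta(Y')$. Since $Z-e=\cA D$ and $\cA^2\le\cA$,
\[
\|Z\|^2-2\|Z\|\|e\|\le\|Z-e\|^2\le\E\langle D,Z-e\rangle\le\ell\|Z\|^2+L\|Z\|\|e\| .
\]
This gives the estimate, which holds equally for $\theta\cA$ with $0\le\theta\le1$. Suppose that the solution map $S_\theta$ for $\theta\cA$ exists, as it does for $\theta=0$. Then $Y\mapsto S_\theta(w+(\theta'-\theta)\cA\Theta(Y))$ is a contraction whenever $|\theta'-\theta|$ is below a fixed positive number. Its fixed point solves the equation for $\theta'\cA$. Thus $\theta=1$ is reached in finitely many steps.
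\end{proof}

For a kernel satisfying \eqref{K}, with $\alpha$ small, define
\begin{equation}\label{A}
\lambda_j=\frac{\int_0^{h2^{-j}}k}{\int_0^hk},\qquad w_j=\lambda_j-\lambda_{j+1},\qquad A=\sum_{j\ge0}w_jE_j=\sum_{j\ge0}\lambda_j\Delta_j .
\end{equation}
Then $\lambda_0=1$, $\lambda_\infty=0$ and $0\le w_j\le C\alpha$. For the fractional integral, $\lambda_j=2^{-j\alpha}$.

\begin{lemma}\label{dyad}
Under \eqref{K}, for small $\alpha$, we have $\|k*\phi-A\phi\|\le C\alpha\|\phi\|$ for all $\phi\in L^2(0,h)$. The constant $C$ depends only on $C_0$.
\end{lemma}
\begin{proof}
Dividing $k$ by $\int_0^hk$ changes the convolution operator by $O(\alpha)$. After rescaling we may therefore assume that $h=1$ and $\int_0^1k=1$. Let $k_j=k\,1_{(2^{-j-1},2^{-j}]}$. This function has integral $w_j$ and total variation at most $C\alpha2^j$. We must estimate $\sum_jR_j$, where $R_j\phi=k_j*\phi-w_jE_j\phi$.

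Take $\phi$ in the range of $\Delta_i$ and extend it by zero. If $i\le j$, then $E_j\phi=\phi$, and $\|\phi(\cdot-\sigma)-\phi\|^2\le4\sigma2^i\|\phi\|^2$ for $0\le\sigma\le2^{-i}$. Hence $\|R_j\phi\|\le C\alpha2^{(i-j)/2}\|\phi\|$.

If $i>j$, then $E_j\phi=0$. The primitive of $\phi$ vanishes at all multiples of $2^{1-i}$, so its norm is at most $2^{1-i}\|\phi\|$. Integration by parts gives $\|R_j\phi\|\le C\alpha2^{j-i}\|\phi\|$.

The adjoint $R_j^*$ has the reflected kernel and satisfies the same bounds. Taking the geometric mean of the bounds for $R_j$ and $R_j^*$, we get
\[
\|\Delta_{i'}R_j\Delta_i\|\le C\alpha\,2^{-|i-j|/4}\,2^{-|i'-j|/4}.
\]
For arbitrary $\phi,\chi\in L^2$ it follows that
\[
\sum_j|\langle R_j\phi,\chi\rangle|\le C\alpha\sum_j\Big(\sum_i2^{-|i-j|/4}\|\Delta_i\phi\|\Big)\Big(\sum_{i'}2^{-|i'-j|/4}\|\Delta_{i'}\chi\|\Big)\le C\alpha\|\phi\|\|\chi\|,
\]
by the Cauchy--Schwarz and Young inequalities.
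\end{proof}

\section{Main results}

Let $U$ be a compact metric space. For a positive integer $m$, let $\mathcal U_m$ be the set of step functions $u:[0,T]\to U$ with at most $m$ steps. Let $\mathcal U_\infty$ be the set of all measurable controls. For $m=\infty$ we read $m^{-\alpha}=1/m=0$.

\subsection{The zero-order limit for the fractional differential equation}

We consider \eqref{state}--\eqref{cost} under the following hypotheses.

\medskip\noindent
(H1): The map $f:[0,T]\times\R^n\times\R^n\times U\to\R^n$ is continuous, bounded by $L$, and $L$-Lipschitz in $(t,y,y_h)$. For some $0\le\ell<1$,
\[
\big(f(t,y,y_h,u)-f(t,y',y_h,u)\big)\cdot(y-y')\le\ell|y-y'|^2 .
\]
(H2): The function $g:[0,T]\times\R^n\times\R^n\times U\to\R$ is continuous, bounded by $L$, and $L$-Lipschitz in $(t,y,y_h)$.
\medskip

The condition $\ell<1$ makes \eqref{disc} uniquely solvable. It holds for dissipative systems, and for systems in which the state enters only through $y(t-h)$. If the full Lipschitz constant of $f$ in $y$ is below $1$, then the states are bounded uniformly for small $\alpha$, by induction over the intervals of length $h$. Unbounded data can then be truncated. This covers the linear example in \cite{GAM}.

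Each control determines a unique state, by the usual contraction argument.

\medskip\noindent
\textbf{Problem (P).} Find $V_\alpha(m)=\inf_{u\in\mathcal U_m}J(u)$, and in particular $V_\alpha=V_\alpha(\infty)$.
\medskip

For $T<t\le Nh$, extend $f$ by its value at $T$ and $g$ by zero. For $t\in[0,h]$, $x=(x_1,\dots,x_N)\in\R^d$ and $v\in U^N$, put $t_i=t+(i-1)h$, $x_0=0$ and
\[
F(t,x,v)=\big(f(t_i,x_i,x_{i-1},v_i)\big)_{i=1}^N,\qquad G(t,x,v)=\sum_{i=1}^Ng(t_i,x_i,x_{i-1},v_i).
\]
Both maps are Lipschitz in $(t,x)$, except that $G$ may jump at $t_*=T-(N-1)h$. In the inner product $\sum_i\theta^{2i}x_i\cdot x_i'$, the one-sided Lipschitz constant of $F$ is at most $\ell+L\theta$. This is less than $1$ for small $\theta>0$, so Lemma \ref{stab} applies to $F$.

\begin{definition}
Let $0\le\lambda\le s\le1$. A \emph{martingale control} in $\cM_\lambda(s)$ consists of a probability space, a random variable $v$ with values in $U^N$, and a filtration $(\cF_r)_{0\le r<s}$ such that $\cF_r=\cF$ for $r\ge s-\lambda$. Its \emph{state} with free term $x\in\R^d$ is the solution of
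\begin{equation}\label{mstate}
Y=x+\int_0^s\E[F(t,Y,v)|\cF_r]\,dr .
\end{equation}
We write $Y(\rho)=x+\int_0^\rho\E[F(t,Y,v)|\cF_r]\,dr$, and we define
\begin{gather*}
\Phi^{t,\lambda}(s,x,\psi)=\sup_{\cM_\lambda(s)}\E\big[\psi\cdot F(t,Y,v)-G(t,Y,v)\big],\\
W_\lambda(t)=-\Phi^{t,\lambda}(1,0,0),\qquad\cV(\lambda)=\int_0^hW_\lambda(t)\,dt .
\end{gather*}
\end{definition}

Thus $W_\lambda(t)$ is the infimum of $\E G$ over $\cM_\lambda(1)$, with free term zero. For $\lambda=1$, equation \eqref{mstate} is \eqref{disc}, and $\cV(1)$ is the optimal cost of the discrete-time problem. For $\lambda=0$ every filtration is allowed. The trivial filtration then gives the convexified discrete-time problem.

Below, constants depend only on $n,T,h,L,\ell$ and $C_0$. We often omit $t$, $\lambda$ and the arguments $(Y,v)$.

\begin{lemma}\label{basic}
The function $W_\lambda(t)$ is nondecreasing and Lipschitz in $\lambda$. It is Lipschitz in $t$ on each side of $t_*$. Moreover,
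\begin{equation}\label{lip}
|\Phi(s,x,\psi)-\Phi(s',x',\psi')|\le C(1+|\psi|)(|s-s'|+|x-x'|)+C|\psi-\psi'| .
\end{equation}
For every control in $\cM_\lambda(s)$, every $\rho\in[0,s-\lambda]$ and every $\cF_\rho$-measurable $\Psi\in L^2$,
\begin{equation}\label{cond}
\E[\Psi\cdot F-G]\le\E\,\Phi(s-\rho,Y(\rho),\Psi).
\end{equation}
\end{lemma}
\begin{proof}
The classes $\cM_\lambda(s)$ decrease with $\lambda$. To increase $\lambda$, replace $\cF_r$ by $\cF$ on an interval. To increase $s$, append an interval on which $\cF_r=\cF$. To decrease $s$, delete an initial interval. Each operation changes $\cA$ by at most the length of the interval. So Lemma \ref{stab} gives the Lipschitz estimates in $\lambda$ and $s$. It gives those in $t$ and $x$ directly, and the estimate in $\psi$ holds because $F$ is bounded.

For \eqref{cond}, partition $\Omega$ into countably many sets of $\cF_\rho$ on which $Y(\rho)$ and $\Psi$ oscillate by at most $\varepsilon$. On each set of positive probability, the conditional measure and the filtration $(\cF_{\rho+r})$ define a control in $\cM_\lambda(s-\rho)$. There $Y$ solves \eqref{mstate} with a constant free term, up to an error $\varepsilon$. Apply Lemma \ref{stab} and \eqref{lip}, sum over the partition, and let $\varepsilon\to0$.
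\end{proof}

\begin{theorem}\label{main}
Let (H1) and (H2) hold.

(a) For all $0<\alpha\le\frac12$ and $1\le m\le\infty$,
\begin{equation}\label{rate}
-C\alpha\log\frac1\alpha\le V_\alpha(m)-\cV(m^{-\alpha})\le C\Big(\alpha\log\frac1\alpha+\frac1m\Big).
\end{equation}

(b) For each $t\in[0,h]$ and $\lambda\in[0,1)$, the function $\Phi^{t,\lambda}$ is the unique moderate viscosity solution of \eqref{HJ} with
\begin{equation}\label{init}
\Phi(\lambda,x,\psi)=\max\big\{\psi\cdot F(t,y,v)-G(t,y,v):\ v\in U^N,\ y=x+\lambda F(t,y,v)\big\}.
\end{equation}
In particular, \eqref{formula} holds with $\Phi^t=\Phi^{t,0}$.
\end{theorem}

\begin{proof}
The proof has five steps. Since the costs are bounded, we may assume in (a) that $\alpha$ is small. In Steps 1--3 we put
\[
B=\Big\lceil(d+3)\log_2\frac1\alpha\Big\rceil,\qquad\delta=\alpha B,\qquad\lambda=\frac{\int_0^{h/m}k}{\int_0^hk}=m^{-\alpha}.
\]
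For finite $m$, \eqref{K} gives $|\lambda_j-\lambda|\le C\alpha|j-\log_2m|$. We call the atoms of $\cD_B$ \emph{cells}, and denote by $\hat t$ the left endpoint of the cell containing $t$.

\medskip
\textbf{Step 1. \textit{Reduction to a dyadic equation.}}
Given a control $u$, extend it to $[0,Nh]$ by a constant, without adding a step. Put $X(t)=(y(t_i))_{i=1}^N$ and $v(t)=(u(t_i))_{i=1}^N$. Then $J(u)=\int_0^hG(t,X,v)\,dt$ and
\[
X=k*F(\cdot,X,v)+e,\qquad |e(t)|\le C\int_t^{Nh}k\le C\alpha\log\frac{Nh}{t}.
\]
Here the $i$th block of $e$ is the contribution of $[0,(i-1)h]$ to $y(t_i)$. Hence $\|e\|\le C\alpha$, and Lemma \ref{dyad} yields
\begin{equation}\label{red}
\|X-AF(\cdot,X,v)\|\le C\alpha .
\end{equation}
Replacing $t$ by $\hat t$ changes $F$ by $O(\alpha)$. It changes $G$ and $W_\lambda$ by $O(\alpha)$ outside one cell. By Lemma \ref{stab}, every $Z\in L^2(0,h;\R^d)$ therefore satisfies
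\begin{equation}\label{test}
\|X-Z\|+\Big|J(u)-\int_0^hG(\hat t,Z,v)\,dt\Big|\le C\alpha+C\|Z-AF(\hat t,Z,v)\| .
\end{equation}

\medskip
\textbf{Step 2. \textit{The lower bound.}}
Let $u\in\mathcal U_m$, and put $\nu=B+\lceil\log_2m\rceil\le\infty$. Then $|\lambda_\nu-\lambda|\le C\delta$. If $m$ is finite, $v$ is nonconstant on at most $m$ atoms of $\cD_\nu$. So $v$ agrees with a $\cD_\nu$-measurable control $v'$ outside a set of normalized measure at most $2^{-B}\le\alpha^2$. If $m=\infty$, let $v'$ be a Borel representative of $v$.

Put $A'=\sum_jw_jE_{j\vee B}$. Then $\|A-A'\|\le1-\lambda_B\le C\delta$. Let $Z$ solve $Z=A'F(\hat t,Z,v')$. This equation can be solved within $L^2(\cD_\nu)$, so $Z$ is $\cD_\nu$-measurable. The right side of \eqref{test} is $O(\delta)$.

On each cell take normalized Lebesgue measure, $\cF=\cD_\nu$, and
\[
\cF_r=\cD_{(j\vee B)\wedge\nu}\quad\text{for }1-\lambda_j\le r<1-\lambda_{j+1}.
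\]
Together with $v'$, this is a control in $\cM_{\lambda_\nu}(1)$. Its state at time $\hat t$, with free term zero, is $Z$. Consequently
\[
J(u)\ge\int_0^hW_{\lambda_\nu}(\hat t)\,dt-C\delta\ge\cV(\lambda)-C\delta .
\]

\medskip
\textbf{Step 3. \textit{The upper bound.}}
We may assume that $m\ge N$. Now put $\nu=\lfloor\log_2(m/N)\rfloor\le\infty$. Every $\cD_\nu$-measurable $v$ defines a control in $\mathcal U_m$, and $|\lambda_\nu-\lambda|\le C\alpha$.

Suppose first that $\nu<2B$. Then $\lambda=1-O(\delta)$, and $A$ differs from the identity by $O(\delta)$ on $L^2(\cD_\nu)$. On each atom of $\cD_\nu$, let $(Z,v)$ be an optimal pair of the discrete-time problem at the left endpoint. By \eqref{test} and Lemma \ref{basic},
\[
J(u)\le\cV(1)+C(\delta+1/m)\le\cV(\lambda)+C(\delta+1/m).
\]

Suppose now that $\nu\ge2B$. We first select the scales. Put $j_0=2B$. Given $j_i$, let $j_{i+1}$ be the least integer $j$ with $j_i+B\le j\le\nu$ and $\lambda_j\le\lambda_{j_i}-\alpha$. Stop at the first index $K$ for which no such $j$ exists. Then
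\[
K\le1/\alpha,\qquad\lambda_{j_i}-\lambda_{j_{i+1}}\le C\delta,\qquad\lambda_{j_K}\le\lambda+C\delta .
\]
Set $r_0=0$, $r_i=1-\lambda_{j_i}$ for $1\le i\le K$, $r_{K+1}=1$, and $p_i=r_{i+1}-r_i$. Thus $p_i\le C\delta$ for $i<K$, and $1-r_K\le\lambda+C\delta$. Comparing eigenvalues on the range of each $\Delta_j$, we obtain
\begin{equation}\label{levels}
\Big\|A\phi-\sum_{i=0}^Kp_iE_{j_i}\phi\Big\|\le C\delta\|\phi\|\qquad\text{for }\phi\in L^2(\cD_{j_K}).
\end{equation}

Fix a cell, and evaluate $F$ and $G$ at its endpoint $\hat t$. Choose a control in $\cM_\lambda(1)$ with cost at most $W_\lambda(\hat t)+\alpha$. Write $P_r=\E[\,\cdot\,|\cF_r]$. In the order of self-adjoint operators,
\[
0\le\int_0^{r_K}P_r\,dr-\sum_{i<K}p_iP_{r_i}\le\sum_{i<K}p_i(P_{r_{i+1}}-P_{r_i})\le C\delta,\qquad0\le\int_{r_K}^1(1-P_r)\,dr\le C\delta .
\]
Put $\cG_i=\cF_{r_i}$ for $i<K$ and $\cG_K=\cF$, and replace $\cA$ by $\sum_ip_i\E[\,\cdot\,|\cG_i]$. Lemma \ref{stab} gives a pair $(Y,v)$ with
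\begin{equation}\label{tree}
Y=\sum_{i=0}^Kp_iM_i,\qquad M_K=F(Y,v),\qquad M_i=\E[M_K|\cG_i],\qquad\E G(Y,v)\le W_\lambda(\hat t)+C\delta .
\end{equation}

Next we make this martingale finite. Round $M_i$ to a nearest point $\mu_i$ of $\alpha\mathbb Z^d$. Each $\mu_i$ takes at most $C\alpha^{-d}$ values. Since $\mu_0,\dots,\mu_i$ are $\cG_i$-measurable,
\begin{equation}\label{almost}
\big|\E[\mu_K|\mu_0,\dots,\mu_i]-\mu_i\big|\le C\alpha .
\end{equation}
For each sequence $a$ with $\mathbb P(\mu=a)>0$, choose a point $\omega_a\in\{\mu=a\}$ at which the first two identities in \eqref{tree} hold and $G(Y,v)$ does not exceed its mean over $\{\mu=a\}$.

Round the conditional law of each $\mu_i$, given its predecessors, to a law whose masses are multiples of $2^{-B}$. Do this without enlarging the support. The error in total variation is at most $C\alpha^{-d}2^{-B}\le C\alpha^3$ at each step. There are at most $1+1/\alpha$ steps. So the law of the whole sequence, and its conditional law given any initial segment, change by $O(\alpha^2)$. In particular, \eqref{almost} remains true.

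Finally we realize the rounded process on the cell. Put $j_{-1}=B$. Since $j_i-j_{i-1}\ge B$, we can define successively $\cD_{j_i}$-measurable functions $\mu_i(t)$ whose conditional laws given $\cD_{j_{i-1}}$ are the rounded ones. Set $(Z,v)(t)=(Y,v)(\omega_{\mu(t)})$. By \eqref{tree} and \eqref{almost}, uniformly on the cell,
\[
F(Z,v)=\mu_K+O(\alpha),\qquad E_{j_i}F(Z,v)=\mu_i+O(\alpha),\qquad Z=\sum_ip_i\mu_i+O(\alpha).
\]
The mean of $G(Z,v)$ over the cell is at most $W_\lambda(\hat t)+C\delta$.

Do this on every cell. The resulting pair is $\cD_{j_K}$-measurable, so $v$ defines a control $u\in\mathcal U_m$. By \eqref{levels}, $\|Z-AF(\hat t,Z,v)\|\le C\delta$. Now \eqref{test} gives $J(u)\le\cV(\lambda)+C\delta$. This proves (a).

\medskip
\textbf{Step 4. \textit{The subsolution inequality.}}
From now on $t$ and $\lambda$ are arbitrary. For $s=\lambda$, equation \eqref{mstate} reads $Y=x+\lambda F(Y,v)$, which gives \eqref{init}. By \eqref{lip}, $\Phi$ is continuous and moderate.

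Let $\Phi-\varphi$ have a local maximum, equal to zero, at $(s,x,\psi)$ with $\lambda<s<1$. Derivatives of $\varphi$ are evaluated at this point. For small $\rho>0$, choose a control within $\rho^2$ of the supremum defining $\Phi(s,x,\psi)$. Put $\mu=\E F$ and $e=\rho\varphi_x$. Then $|Y(\rho)-x|\le C\rho$ and $\E Y(\rho)=x+\rho\mu$. By \eqref{cond},
\begin{align*}
\varphi(s,x,\psi)-\rho^2&\le\E[(\psi+e)\cdot F-G]-e\cdot\mu\le\E\,\varphi(s-\rho,Y(\rho),\psi+e)-e\cdot\mu\\
&=\varphi(s,x,\psi)-\rho\varphi_s+\rho\varphi_x\cdot\mu+\rho\varphi_x\cdot\varphi_\psi-\rho\varphi_x\cdot\mu+o(\rho).
\end{align*}
Hence $\varphi_s\le\varphi_x\cdot\varphi_\psi$.

\medskip
\textbf{Step 5. \textit{The supersolution inequality.}}
Let $\Phi-\varphi$ have a local minimum, equal to zero, at $(s,x,\psi)$, and put $b=\varphi_\psi$. Let $\mathcal C$ be the set of pairs $(\mu,\gamma)=(\E F,\E G)$ produced by controls in $\cM_\lambda(s-\rho)$ with free term $x+\rho b$. This set is bounded. It is also convex, because two controls can be mixed by an $\cF_0$-measurable coin.

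Given such a control, precede its filtration by the trivial $\sigma$-field on an interval of length $\rho$. This gives a control in $\cM_\lambda(s)$. The old state solves the new equation, with free term $x$, up to the error $\rho(b-\mu)$. By Lemma \ref{stab}, with $R=C(1+|\psi|)$,
\[
\Phi(s,x,\psi)\ge\psi\cdot\mu-\gamma-R\rho|\mu-b|=\min_{|e|\le R\rho}\big[(\psi+e)\cdot\mu-\gamma-e\cdot b\big].
\]
Take the supremum over $\mathcal C$ and exchange it with the minimum, by the finite-dimensional minimax theorem. We obtain
\[
\varphi(s,x,\psi)\ge\min_{|e|\le R\rho}\big[\Phi(s-\rho,x+\rho b,\psi+e)-e\cdot b\big]\ge\varphi(s,x,\psi)-\rho\varphi_s+\rho\varphi_x\cdot b+o(\rho).
\]
Hence $\varphi_s\ge\varphi_x\cdot\varphi_\psi$. Lemma \ref{uniq} completes the proof.
\end{proof}

The error in \eqref{formula} cannot be $o(\alpha)$ in general. For $T=h=1$, $f\equiv1$ and $g=y$, truncated outside $|y|\le2$, we have $V_\alpha=1/\Gamma(2+\alpha)$ and $\cV(0)=1$. We do not know whether the logarithm is necessary.

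We turn to optimal pairs. The \emph{limit problem at $t$} is to minimize $\E G(t,Y,v)$ over $\cM_0(1)$, with free term zero. For the maximum principle we add one hypothesis.

\medskip\noindent
(H3): The maps $f$ and $g$ are continuously differentiable in $(y,y_h)$.

\begin{theorem}\label{pmp}
Let (H1) and (H2) hold.

(a) The limit problem has an optimal control for every $t$.

(b) Suppose that $\alpha\to0$ along a sequence and that $J(u_\alpha)-V_\alpha\to0$. Let $t$ be uniformly distributed on $(0,h)$. Then every weak limit point of the laws of $\big(t,(y_\alpha(t_i))_i,(u_\alpha(t_i))_i\big)$ has the form $h^{-1}dt\,\pi_t$. For almost every $t$, the measure $\pi_t$ is the law of an optimal pair $(Y,v)$ of the limit problem at $t$.

(c) Let (H3) hold as well, and let $(Y,v)$ be optimal for the limit problem at $t$, with averaging operator $\cA$. Then the adjoint equation
\begin{equation}\label{adj}
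\Psi=\cA Q,\qquad Q=F_x(t,Y,v)^\top\Psi-G_x(t,Y,v),
\end{equation}
has a unique solution in $L^2$. Put $\Psi(r)=\int_0^r\E[Q|\cF_\rho]\,d\rho$. For every $r\in[0,1]$,
\begin{equation}\label{maxr}
\E\big[\Psi(r)\cdot F(t,Y,v)-G(t,Y,v)\,\big|\,\cF_r\big]=\Phi^{t,0}\big(1-r,Y(r),\Psi(r)\big)\quad\text{a.s.}
\end{equation}
In particular, almost surely and for each $i$, the value $v_i$ maximizes
\begin{equation}\label{max}
u\longmapsto\Psi_i\cdot f(t_i,Y_i,Y_{i-1},u)-g(t_i,Y_i,Y_{i-1},u)\quad\text{over }U.
\end{equation}
\end{theorem}

Written in blocks, \eqref{adj} is the advanced adjoint equation of \cite[Theorem 3.1]{GAM}, with $\cA$ in place of the right-sided fractional integral. The conditions \eqref{maxr} run from global optimality at $r=0$ to Pontryagin's maximum condition at $r=1$.

\begin{proof}
\textbf{Step 1. \textit{Compactness.}}
Let $\mathcal X$ be the compact set of paths $\xi:[0,1]\to\R^d$ with $\xi(0)=0$ and Lipschitz constant at most $\sup|F|$. For any martingale control, the law of $(Y(\cdot),v)$ on $\mathcal X\times U^N$ satisfies
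\begin{equation}\label{law}
\E\Big[\big(\xi(r')-\xi(r)-(r'-r)F(t,\xi(1),v)\big)\,\chi\big(\xi(\cdot\wedge r)\big)\Big]=0
\end{equation}
for all $r\le r'$ and all continuous $\chi$.

Conversely, take a law satisfying \eqref{law}, and let $\cF_r$ be generated by $\xi(\cdot\wedge r)$. Then $\xi(r)-\int_0^r\E[F(t,\xi(1),v)|\cF_\rho]\,d\rho$ is a martingale that starts at zero and is Lipschitz in $L^2$. Its increments are orthogonal, so refining a partition of $[0,1]$ shows that it vanishes. Hence $\xi(1)$ is the state of a martingale control. The laws satisfying \eqref{law} form a weakly compact set, and (a) follows.

For (b), apply Step 2 of the preceding proof to $u_\alpha$, with $m=\infty$. On each cell it gives a martingale control with state $Z$, and $\|X-Z\|\to0$. The law of $(\hat t,Z(\cdot),v)$, where $Z(\cdot)\in\mathcal X$ is the associated path, satisfies \eqref{law} with $\chi$ also allowed to depend on the time coordinate. This property passes to weak limits on the compact space $[0,h]\times\mathcal X\times U^N$. Disintegrate a limit with respect to its uniform first marginal. Countably many tests suffice in \eqref{law}, so for almost every $t$ the conditional law comes from a martingale control. Its cost is at least $W_0(t)$. The set $\{t=t_*\}$ is null, so these costs integrate to $\lim J(u_\alpha)=\int_0^hW_0$. Thus almost all of these controls are optimal.

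\medskip
\textbf{Step 2. \textit{A spike variation in probability.}}
The matrix $F_x^\top$ satisfies the one-sided bound of Lemma \ref{stab} in the inner product with weights $\theta^{-2i}$. Hence \eqref{adj} is uniquely solvable.

Fix $r\in[0,1]$, a set $S\in\cF_r$, and a second control $(\bar v,(\bar\cF_\rho))$ in $\cM_0(1-r)$. Let $\bar F(x)$ and $\bar G(x)$ be the expectations of $F$ and $G$ for the second control, with free term $x$. These functions are bounded and Lipschitz, with constants independent of that control.

On a product space, take the two controls and a coin with success probability $\varepsilon$, all independent. Use the filtration $\cF_\rho$ for $\rho<r$. For $\rho\ge r$, use the $\sigma$-field generated by $\cF_\rho$, $\bar\cF_{\rho-r}$ and the coin. Use the control $\bar v$ on $D=S\cap\{\text{success}\}$, and $v$ elsewhere. Let $\tilde Y$ be the new state. The variable $\zeta=\tilde Y(r)$ is $\cF_r$-measurable.

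On the original space, let $Y^\varepsilon$ solve
\[
Y^\varepsilon=\zeta+\int_r^1\E[F^\varepsilon|\cF_\rho]\,d\rho,\qquad F^\varepsilon=F(Y^\varepsilon,v),
\]
and put $G^\varepsilon=G(Y^\varepsilon,v)$. The event $D$ is known at time $r$. So uniqueness in Lemma \ref{stab} shows that $\tilde Y=Y^\varepsilon$ off $D$, while on $D$ it is the state of the second control with free term $\zeta$. Computing $\zeta$ from this description gives
\begin{equation}\label{var}
Y^\varepsilon=\cA F^\varepsilon+\varepsilon\int_0^r\E\big[1_S(\bar F(\zeta)-F^\varepsilon)\,\big|\,\cF_\rho\big]\,d\rho .
\end{equation}
Hence $\|Y^\varepsilon-Y\|=O(\varepsilon)$, and then $\|\zeta-Y(r)\|=O(\varepsilon)$. The new cost is $\E G^\varepsilon+\varepsilon\E[1_S(\bar G(\zeta)-G^\varepsilon)]$. By optimality,
\begin{equation}\label{ineq}
0\le\E[G^\varepsilon-G]+\varepsilon\,\E\big[1_S(\bar G(Y(r))-G)\big]+o(\varepsilon).
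\end{equation}

\medskip
\textbf{Step 3. \textit{Duality.}}
Put $Z=Y^\varepsilon-Y$. The remainders $F^\varepsilon-F-F_xZ$ and $G^\varepsilon-G-G_x\cdot Z$ are bounded by $\beta_\varepsilon|Z|$, where $\beta_\varepsilon$ is uniformly bounded and tends to zero in probability. By the Cauchy--Schwarz inequality and dominated convergence, $\E[(1+|\Psi|)\beta_\varepsilon|Z|]=o(\varepsilon)$. Using \eqref{adj}, \eqref{var} and the self-adjointness of conditional expectations, we get
\[
\E[G^\varepsilon-G]=\E[\Psi\cdot(F^\varepsilon-F)]-\E[Q\cdot Z]+o(\varepsilon)
=-\varepsilon\,\E\big[1_S\Psi(r)\cdot(\bar F(Y(r))-F)\big]+o(\varepsilon).
\]
Insert this in \eqref{ineq}. Since $S\in\cF_r$ is arbitrary,
\[
\Psi(r)\cdot\bar F(Y(r))-\bar G(Y(r))\le\E[\Psi(r)\cdot F-G\,|\,\cF_r]\quad\text{a.s.}
\]
The functions $\psi\cdot\bar F(x)-\bar G(x)$ are locally equi-Lipschitz, so countably many of them have supremum $\Phi(1-r,x,\psi)$. Therefore the right side of \eqref{maxr} does not exceed the left side. By \eqref{cond}, the opposite inequality holds for their expectations. This proves \eqref{maxr}. For $r=1$ we have $\cF_1=\cF$, and \eqref{init} gives \eqref{max}.
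\end{proof}

\begin{corollary}\label{cor}
Let (H1) and (H2) hold.

(a) If $\cV(0)<\cV(1)$, there is $c>0$ such that step controls with $J(u_\alpha)-V_\alpha\to0$ have at least $e^{c/\alpha}$ steps for small $\alpha$.

(b) Let (H3) hold as well. Suppose that, for some $t\in(0,h)$ with $t\ne t_*$, an optimal pair of the discrete-time problem violates the discrete maximum principle, that is, \eqref{adj} and \eqref{max} with $\cA=1$. Then $\lim_{\alpha\to0}V_\alpha<\cV(1)$, so the optimal cost jumps at order zero.
\end{corollary}
\begin{proof}
(a) Choose $c>0$ with $\cV(e^{-c})>\cV(0)$, and use the lower bound in \eqref{rate}.

(b) The pair is a martingale control on a one-point space. By Theorem \ref{pmp}(c) it is not optimal for the limit problem, so $W_0(t)<W_1(t)$. Both functions are continuous at $t$, and $W_0\le W_1$ everywhere. Hence $\cV(0)<\cV(1)$.
\end{proof}

\subsection{The zero-order limit for the delayed Volterra equation}

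We now consider \eqref{volt}, where $k$ is any kernel satisfying \eqref{K} with a small parameter $\alpha$. The choice $k(t)=\alpha t^{\alpha-1}$ gives the Volterra equation of \cite{GAM} with generator $\alpha f$. The factor $\alpha$ keeps the mass of the kernel bounded. The logarithmic kernel $k(t)=\alpha t^{-1}(1+\alpha\log(h/t))^{-2}$ also satisfies \eqref{K} for small $\alpha$.

\medskip\noindent
(H1$'$): The free term $\eta$ is Lipschitz. The generator $f(t,\sigma,y,y_h,u)$, defined for $0\le\sigma\le t\le T$, is continuous, bounded, and Lipschitz in $(t,\sigma,y,y_h)$ uniformly in $u$. Its diagonal value $f(t,t,y,y_h,u)$ satisfies (H1).

\medskip\noindent
\textbf{Problem (P$'$).} Find $V'_k(m)=\inf_{u\in\mathcal U_m}J(u)$ subject to \eqref{volt}.
\medskip

Extend $\eta$ and $f$ beyond $T$ by replacing $t,\sigma$ with $t\wedge T,\sigma\wedge T$. Build $F$ from the diagonal value of $f$, and put $\bar\eta(t)=(\eta(t_i))_{i=1}^N$. Constants may now also depend on the bounds in (H1$'$).

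\begin{lemma}\label{vlem}
Under (H1$'$) and \eqref{K}, the stacked state $X$ of \eqref{volt} satisfies $\|X-\bar\eta-AF(\cdot,X,v)\|\le C\alpha$ for small $\alpha$.
\end{lemma}
\begin{proof}
Replacing $f(t,\sigma,\cdot)$ by $f(\sigma,\sigma,\cdot)$ changes the integral in \eqref{volt} by at most $C\int_0^{Nh}\tau k(\tau)\,d\tau\le C\alpha$. The derivation of \eqref{red} now applies.
\end{proof}

\begin{theorem}\label{vthm}
Let (H1$'$), (H2) and \eqref{K} hold, with $\alpha$ sufficiently small. For $1\le m\le\infty$ put $\lambda=\int_0^{h/m}k\big/\int_0^hk$. Then
\[
\Big|V_k'(m)+\int_0^h\Phi^{t,\lambda}(1,\bar\eta(t),0)\,dt\Big|\le C\Big(\alpha\log\frac1\alpha+\frac1m\Big).
\]
In particular, the limit of $V'_k(\infty)$ does not depend on the shape of the kernel. Theorem \ref{pmp} holds for Problem (P$'$), with the free term $\bar\eta(t)$ in the limit problem.
\end{theorem}
\begin{proof}
The maps $F(t,\bar\eta(t)+x,v)$ and $G(t,\bar\eta(t)+x,v)$ have all the properties of $F$ and $G$ used above. By Lemma \ref{vlem}, $X-\bar\eta$ satisfies \eqref{red} for these maps. The proofs of Theorems \ref{main} and \ref{pmp} use the state equation only through \eqref{red}, and the kernel only through \eqref{K}. They therefore apply to $X-\bar\eta$.
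\end{proof}

\section{Examples}

The first example shows that the optimal cost can jump even when optimal controls exist at every order and the discrete maximum principle holds.

\begin{example}
Let $T=h=1$, $U=[-1,1]$, and
\[
{}^CD_t^\alpha y=u,\qquad y(0)=0,\qquad J(u)=\int_0^1\big(y(t)^2-y(t)u(t)\big)\,dt .
\]
All states satisfy $|y|\le2$, so $g$ may be truncated outside this range. An optimal control exists for every $\alpha\in(0,1)$, because $I^\alpha$ is compact on $L^2$.

At order zero $y=u$, and every control has cost $0$. The problem is affine in $u$, so convexification changes nothing. The discrete adjoint is $\Psi=-u$, and every control satisfies the discrete maximum principle.

For a control in $\cM_\lambda(1)$ we have $Y=\cA v$ and $\lambda\le\cA\le1$. Hence
\[
\E G=\E[v\,(\cA^2-\cA)v]\ge-\mu(1-\mu),\qquad\mu=\lambda\vee\tfrac12 .
\]
Equality holds when $v=\pm1$ is a fair sign revealed at $r=1-\mu$. Theorem \ref{main} gives
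\[
V_\alpha(m)=-\mu(1-\mu)+O\Big(\alpha\log\frac1\alpha+\frac1m\Big),\qquad\mu=m^{-\alpha}\vee\tfrac12 .
\]
Thus $V_\alpha\to-\frac14$, while the optimal cost at order zero is $0$. The least number of steps needed to approach the optimum is $2^{(1+o(1))/\alpha}$.
\end{example}

In this example one time scale suffices. In the next one the delay forces infinitely many. The argument is in the spirit of the configurations without rank-one connections in the theory of laminates \cite{Mul}.

\begin{example}
Let $h=1$, $T=3$, $U=[0,1]$ and ${}^CD_t^\alpha y=u$, with zero history. Put
\[
q_0=0,\qquad q_1(z)=\frac{3+3z^2}{8},\qquad q_2(z)=\frac{2+4z^3}{9},\qquad q_3(z)=\frac{5+15z^4}{32}.
\]
For $i-1\le t\le i$ and $i=1,2,3$, let
\[
g(t,y,y_h,u)=|\sin\pi t|\,\min\big\{1,\ |y-q_i(u^{1/i})|+|y_h-q_{i-1}(u^{1/i})|\big\}.
\]
Hypotheses (H1) and (H2) hold. Fix $t\in(0,1)$. Since $q_1$ and $q_2$ are injective on $[0,1]$, a martingale control has cost zero exactly when
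\begin{equation}\label{curve}
v=(z,z^2,z^3),\qquad Y=(q_1(z),q_2(z),q_3(z))
\end{equation}
for some random variable $z$ with values in $[0,1]$.

Let $z$ be uniformly distributed. Let $\cF_r$ be trivial for $r<\frac12$, and generated by $z\vee(2-2r)$ for $r\ge\frac12$. In the second range, $\E[z^i|\cF_r]$ equals $z^i$ if $z>2-2r$, and $(2-2r)^i/(i+1)$ otherwise. Therefore
\[
\cA z^i=\frac1{2(i+1)}+\frac12\Big(z^{i+1}+\frac{1-z^{i+1}}{(i+1)^2}\Big)=q_i(z).
\]
So \eqref{curve} holds, $W_0(t)=0$, and $0\le V_\alpha\le C\alpha\log(1/\alpha)$.

We claim that \emph{no optimal filtration takes only finitely many values}. Two facts about the curve \eqref{curve} are needed.

First, $Y\ne v$ everywhere on the curve. Indeed, $q_1(z)=z$ forces $z=(4-\sqrt7)/3$, and then $z^2<\frac29\le q_2(z)$.

Second, for each real $\mu$ the map $z\mapsto Y-\mu v$ is injective. If it took the same value at $a\ne b$, then
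\[
\mu=\frac{3(a+b)}8=\frac{4(a^2+ab+b^2)}{9(a+b)}=\frac{15(a+b)(a^2+b^2)}{32(a^2+ab+b^2)} .
\]
These equalities give $5(a^2+b^2)=22ab$ and $a^2+b^2=4ab$. Hence $a=b=0$, a contradiction.

Now suppose that \eqref{curve} holds with $\cA=\sum_{j=0}^Kp_j\E[\,\cdot\,|\cG_j]$, where $\cG_0\subset\dots\subset\cG_K=\cF$, $p_j\ge0$ and $\sum_jp_j=1$. Let $i$ be the least index such that $v$ is $\cG_i$-measurable, up to null sets. If $i=0$, then $Y=v$, which contradicts the first fact. If $i>0$, put $\mu=\sum_{j\ge i}p_j$. Then $Y-\mu v$ is $\cG_{i-1}$-measurable. By the second fact so is $v$, which contradicts the choice of $i$. This proves the claim.
\end{example}

\end{document}
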